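# Doubly uniform regret bounds for sequential regression on one input variable

Claude

*Autonomous unpublished manuscript*

**Abstract.** A regret bound for online linear regression with the square loss is *doubly uniform* if it holds for all competitor vectors and all sequentially revealed features. Gaillard, Gerchinovitz, Huard and Stoltz (2019) asked for such a bound of order $dB^2\ln T$, for $d$ features, $T$ rounds and observations bounded by $B$. Chen, Qian, Rakhlin and Zhivotovskiy (2026) obtained this order for one feature, and showed that two arbitrary features already force linear regret. We show that what matters is the number of input variables rather than the number of features. Any $d$ functions of one variable whose linear combinations have at most $m$ monotone pieces admit a doubly uniform bound of order $mdB^2\ln T$. It follows that a semialgebraic model with an intercept has logarithmic minimax regret if its features lie on a curve, and minimax regret $B^2T$ otherwise. For polynomial regression we obtain the order $dB^2\ln T$ in every dimension, and we determine the optimal constant. For $d\ge3$ the minimax regret is $(4d-5+o(1))B^2\ln T$, against $(d+o(1))B^2\ln T$ when the inputs are known beforehand.

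**Keywords:** adversarial learning, regret bounds, linear regression, polynomial regression, scale invariance

## 1. Introduction and setting

We study online regression with the square loss on individual sequences. A model consists of a set $Z$ of inputs and a feature map $\varphi:Z\to\mathbb R^d$. We identify it with the vector space $V$ of functions $z\mapsto u\cdot\varphi(z)$, where $u\in\mathbb R^d$. The main example is polynomial regression, where $Z=\mathbb R$ and $\varphi(z)=(1,z,\dots,z^{d-1})$.

At each round $t=1,\dots,T$, the environment reveals $z_t\in Z$, the forecaster predicts $\hat y_t\in\mathbb R$, and the environment reveals $y_t\in[-B,B]$. The inputs may be unbounded, may cluster at many scales, and may depend on the past. The minimax doubly uniform regret is

$$
\mathcal R^\star_T(V)=\inf_{\text{forecasters}}\ \sup_{(z_t,y_t)_{t\le T}}\left\{\sum_{t=1}^T(y_t-\hat y_t)^2-\inf_{f\in V}\sum_{t=1}^T\bigl(y_t-f(z_t)\bigr)^2\right\}.
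$$

Forecasters are deterministic and know $V$, $B$ and $T$. Remark 11 discusses unknown $B$ and $T$. Always predicting $0$ shows that $\mathcal R^\star_T(V)\le B^2T$.

**Notation.** By homogeneity, we take $B=1$ in all proofs. We write $L(\cdot)$ for the cumulative loss of a function or of a forecaster, and $C$ for universal constants. To *clip* a number is to project it onto $[-1,1]$. An *interval* of a totally ordered set is a subset that contains every point lying between two of its points.

**Earlier works.** The forecaster of Vovk (2001) and Azoury and Warmuth (2001) has logarithmic regret when both the features and the competitor are bounded. Bartlett et al. (2015) removed these restrictions for features known beforehand. In that setting, Gaillard et al. (2019) proved the upper bound $dB^2\ln(1+T/d)+dB^2$. Refining Vovk (2001), they also proved the lower bound

$$
dB^2\bigl(\ln T-3-\ln d-\ln\ln T\bigr),\qquad T\ge8. \tag{1}
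$$

The proof of (1) uses only $d$ linearly independent feature vectors, so it applies to every model of dimension $d$. Qian et al. (2024) treat other losses with beforehand-known features.

For sequentially revealed features, Malek and Bartlett (2018) impose constraints on the data. Gaillard et al. (2019) obtain $dB^2\ln T$ plus a remainder that depends on the features. This remainder is unbounded even for polynomial features on $[0,1]$, and their Section 4.1 asks whether it can be removed.

Chen et al. (2026) answered the question for unrestricted features: the minimax regret is of order $\ln T$ if $d=1$, and linear if $d\ge2$. They recover sublinear regret for $d\ge2$ under a stochastic smoothness assumption. To our knowledge, no sublinear worst-case bound was known even for fitting a parabola.

**Organization of the paper and contributions.** Section 2 recalls two known facts. Section 3 proves a logarithmic bound for every model in one variable whose functions oscillate a bounded number of times. No smoothness or conditioning assumption is needed. Among semialgebraic models with an intercept, this result marks the exact boundary between logarithmic and linear regret.

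Section 4 treats polynomial regression. There, the order $dB^2\ln T$ sought by Gaillard et al. is achievable for all $d$, but their constant is not. Discovering the inputs sequentially multiplies the asymptotic regret by exactly $2$ if $d=2$, and by exactly $4-5/d$ if $d\ge3$.

Our forecasters aggregate large families of experts, and we make no claim of computational efficiency.

## 2. Arbitrary features / Reminder of known results

All our upper bounds use the aggregating algorithm (Vovk, 2001; Cesa-Bianchi and Lugosi, 2006, Chapter 3), applied to clipped experts.

**Lemma 1.** *Consider countably many forecasters $E$, called experts, with positive weights $\pi_E$ summing to at most $1$. There is a forecaster with predictions in $[-1,1]$ whose loss is at most $L(E)+2\ln(1/\pi_E)$, for every $E$ and all observations in $[-1,1]$.*

Each of our experts follows a fixed finite *script*, which may contain messages to be read at specified rounds. The expert predicts $0$ whenever its instructions do not make sense. We will show that on every sequence some script performs well, and then count the scripts.

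The next statement is a version of the negative result of Chen et al. (2026).

**Proposition 2.** *Suppose that $V$ contains the constants and two functions $f_1,f_2$ such that the image of $(f_1,f_2)$ has nonempty interior in $\mathbb R^2$. Then $\mathcal R^\star_T(V)=B^2T$.*

**Proof.** After translating and rescaling $f_1$ and $f_2$, the image contains $[-1,1]^2$. Fix $K\ge2$ and let $\alpha_t=\sum_{s\le t}y_sK^{-s}$. Choose $z_t$ with $(f_1,f_2)(z_t)=K^{t-T}(1,\alpha_{t-1})$, and then $y_t\in\{-1,1\}$ with $y_t\hat y_t\le0$. The forecaster loses at least $T$, while $f=K^T(\alpha_Tf_1-f_2)$ satisfies $|f(z_t)-y_t|\le1/(K-1)$ for all $t$. Let $K\to\infty$. ∎

## 3. One input variable, arbitrary basis / New result

Let $Z$ be totally ordered. We say that $V$ has *oscillation at most $m$* if, for every $f\in V$, the set $\{z:|f(z)|\le1\}$ is a union of at most $m$ intervals.

**Theorem 3.** *If $V$ has dimension at most $d$ and oscillation at most $m$, then for all $T\ge2$,*

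$$
\mathcal R^\star_T(V)\le C\,m\,d\,B^2\ln T .
$$

The assumption holds whenever every $f\in V$ has at most $m$ monotone pieces. Counting zeros of derivatives gives $m\le3d$ for each of the following models:

- polynomials, and trigonometric polynomials on a period;
- sums of exponentials $e^{\lambda_jz}$, or of powers $z^{\lambda_j}$ on $(0,\infty)$;
- Gaussian radial basis functions with a common bandwidth;
- cubic splines with prescribed knots.

The bound does not depend on the exponents, centers, bandwidth or knots. The case $m=d=1$ recovers the positive result of Chen et al. (2026).

**Corollary 4.** *Let $S\subset\mathbb R^{d-1}$ be nonempty and semialgebraic, or more generally definable in an o-minimal expansion of the real field. Let $V$ be the space of affine functions on $S$. If $\dim S\le1$, then $\mathcal R^\star_T(V)=\Theta(B^2\ln T)$, with constants depending on $S$. Otherwise, $\mathcal R^\star_T(V)=B^2T$.*

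**Proof.** We use standard consequences of cell decomposition (van den Dries, 1998, Chapters 3 and 4). If $\dim S\ge2$, the projection of $S$ on some pair of coordinates has nonempty interior, and Proposition 2 applies.

Otherwise, $S$ is a finite disjoint union of points and of arcs, each arc being in definable bijection with a real interval. Order each arc by its parameter, and place the pieces one after another. The members of a definable family of subsets of $\mathbb R$ have a bounded number of connected components. Hence $V$ has finite oscillation, and Theorem 3 applies. The lower bound is (1) in dimension one. ∎

We now prove Theorem 3. The least-squares fit is bounded on a few intervals that contain all the inputs. A script can point to the first input in each interval. It cannot specify the endpoints, which are arbitrary elements of $Z$. The main step is to show that the endpoints are not needed.

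### 3.1 Prediction between two known inputs

Fix an interval $J\subset Z$ and $\varepsilon\in(0,1]$, and let $\eta=\varepsilon^2/(23d)$. A *hint* at $z\in J$ consists of a value $v\in\eta\mathbb Z\cap[-1,1]$ and a side, left or right. A function $g$ *agrees* with a left hint if

$$
|g(z)-v|\le\eta\qquad\text{and}\qquad |g|\le1\ \text{ on }\{z'\in J:z'\le z\}.
$$

Agreement with a right hint is defined symmetrically.

A *tree* for $U\subset V$ is a complete binary tree labeled as follows. Each internal node carries a point $z\in J$. Its two outgoing edges carry hints at $z$ whose values differ by at least $2\varepsilon$. Each leaf carries a function in $U$ that agrees with all hints on its path. Let $\operatorname{depth}(U)$ be the largest depth of such a tree, with $\operatorname{depth}(\emptyset)=-1$.

**Lemma 5.** *If $\dim V\le d$, then $\operatorname{depth}(V)<6d$.*

We extract a triangular pattern from the tree, in the spirit of Hodges (1981), and conclude by the determinant argument used for the eluder dimension (Russo and Van Roy, 2013). The new point is to choose the pattern so that all its entries are bounded.

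**Proof.** Suppose that there is a tree of depth $6d$. For a leaf $g$, let $A(g)$ be the largest initial segment of $J$ on which $|g|\le1$, and $A'(g)$ the largest such final segment.

Call a node with point $z$ *left* if $z\in A(g)$ for all leaves $g$ below it. Call it *right* if it is not left and $z\in A'(g)$ for all these leaves. Call it *mixed* otherwise. The edges leaving a mixed node carry one left hint and one right hint.

We walk down from the root. At the $t$-th node, with point $z_t$, we select a leaf $g_t$ below it and move to the child that does not lead to $g_t$.

- At a left node, $g_t$ is a leaf for which $A(g_t)$ is largest. Such a leaf exists because initial segments are nested.
- At a right node, $g_t$ is a leaf for which $A'(g_t)$ is largest.
- At a mixed node, $g_t$ is any leaf below the right hint, so that we follow the left hint.

Let $g$ be the leaf at which the walk ends. We claim that $|g_t(z_s)|\le1$ whenever nodes $t<s$ have the same type. For left nodes this holds because $z_s\in A(g)\subset A(g_t)$, and right nodes are symmetric. For mixed nodes, we must have $z_s>z_t$, since otherwise the left hint at $z_t$ would make node $s$ left. The claim then follows because $g_t$ agrees with a right hint at $z_t$.

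Keep $2d$ nodes of the same type and renumber them in order. Define $\mathbf r_t\in\mathbb R^{2d}$ by $r_{t,s}=(g_t-g)(z_s)$. The claim and the hints give

$$
|r_{t,s}|\le2\ \text{ for all }s,\qquad |r_{t,s}|\le2\eta\ \text{ for }s<t,\qquad |r_{t,t}|\ge2\varepsilon-2\eta\ge\varepsilon .
$$

The vectors $\mathbf r_t$ span a space of dimension at most $d$. On this space, consider the quadratic forms $Q_t(\mathbf r)=\eta^2\|\mathbf r\|^2+\sum_{s\le t}r_s^2$. We have $Q_t\ge Q_{t-1}$, $Q_{t-1}(\mathbf r_t)\le16d\eta^2$ and $Q_t(\mathbf r_t)\ge\varepsilon^2$. Therefore $\det Q_t/\det Q_{t-1}\ge\varepsilon^2/(16d\eta^2)$. Since $Q_{2d}=(1+\eta^{-2})Q_0$, we obtain

$$
\left(\frac{\varepsilon^2}{16d\eta^2}\right)^{2d}\le\left(\frac2{\eta^2}\right)^d .
$$

This means that $\eta\ge\varepsilon^2/(16\sqrt2\,d)$, which contradicts the choice of $\eta$. ∎

The passage from trees to mistakes is due to Littlestone (1988), and the passage from mistakes to experts to Ben-David et al. (2009). See Rakhlin et al. (2015) for real-valued versions.

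**Lemma 6.** *There is a prediction rule on $J$ with the following property. Suppose that $f\in V$ agrees with some hint at every input. Suppose also that the rule receives such a hint whenever its prediction is more than $3\varepsilon$ away from the value of $f$. Then it receives fewer than $6d$ hints.*

**Proof.** Let $U$ be the set of functions that agree with the hints received so far, so that $f\in U$. At an input $z$, look for a hint at $z$ that would leave $\operatorname{depth}(U)$ unchanged. Predict its value, or $0$ if there is no such hint.

Two such hints have values less than $2\varepsilon$ apart, since otherwise they would yield a deeper tree for $U$. After an error larger than $3\varepsilon$, the hint received has a value at least $2\varepsilon$ away from the prediction. It therefore lowers the depth, and Lemma 5 concludes. ∎

### 3.2 Proof of Theorem 3

We may assume that $d\le T$. Let $f^\star$ minimize $L$ over $V$. Its fitted values form an orthogonal projection of $(y_1,\dots,y_T)$, so $f=f^\star/\sqrt T$ satisfies $|f(z_t)|\le1$ for all $t$. Take $\varepsilon=T^{-3/2}$.

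The set $\{|f|\le1\}$ has at most $m$ maximal intervals. Call the first input that falls in each of them an *anchor*. The script announces each anchor when it arrives, with the value of $f$ there to within $\eta$. The expert reuses this value if the same input occurs again.

The anchors seen so far cut $Z$ into open gaps. Each new anchor replaces one gap by two, so at most $2m$ gaps are created. In each new gap, the expert starts a fresh copy of the rule of Lemma 6.

Consider an input $z$ that lies in a gap $J$ and is not an anchor. It is joined within $\{|f|\le1\}$ to an earlier anchor, which lies outside $J$. Hence $|f|\le1$ on the whole part of $J$ lying on one side of $z$, and $f$ agrees with some hint at $z$. The script supplies this hint whenever the rule would err by more than $3\varepsilon$, and the expert then uses the value of the hint.

The expert thus knows every $f(z_t)$ to within $3\varepsilon$. It multiplies its estimate by $\sqrt T$ and clips it. The square loss is $4$-Lipschitz on $[-1,1]$, so its loss is at most $L(f^\star)+12$.

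The script has at most $m+12md\le13md$ messages. Each consists of a round, a value and one of three tags (anchor, left or right). The number of scripts is at most

$$
\bigl(1+3T(2/\eta+1)\bigr)^{13md}\le(142\,T^5)^{13md}.
$$

Lemma 1 with uniform weights concludes the proof. ∎

## 4. Polynomial regression / Optimal order and optimal constant

Let $V_k$ be the space of polynomials of degree at most $k\ge1$, so that $d=k+1$. The input set $Z$ is $\mathbb R$ or any real interval of positive length.

**Theorem 7.** *(a) For all $k\ge1$ and $T\ge2$, we have $\mathcal R^\star_T(V_k)\le C\,k\,B^2\ln T$.*

*(b) For fixed $k$, as $T\to\infty$,*

$$
\mathcal R^\star_T(V_k)=\bigl(\kappa_k+o(1)\bigr)B^2\ln T,\qquad\text{where }\kappa_1=4\ \text{ and }\ \kappa_k=4k-1\ \text{ for }k\ge2 .
$$

By (1), the order in (a) is optimal, uniformly over $k\le\sqrt T$ for large $T$.

Here is where $4k-1$ comes from. In the worst case, the inputs gather in $k$ tiny clusters, one at each root of the best polynomial. On each cluster the polynomial is almost affine. The forecaster must learn $k$ offsets and $k$ slopes, which are tied by one relation, and each of these $2k-1$ free numbers costs $\ln T$. It must also detect $k$ rounds at which a new scale starts to matter, and each of these costs $2\ln T$.

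### 4.1 Upper bounds on the regret

We may assume that $T\ge3k$. By continuity, it suffices to compete with every polynomial $f$ of degree exactly $k$ with simple complex roots. Let $M=2+\sqrt{2\ln T}$.

**Removing large values.** Let $F$ be the set of rounds at which $|f(z_t)|>M$. The expert is given $F$. It predicts $0$ on these rounds and otherwise ignores them. We give the set $F$ the weight $T^{-|F|}(1+1/T)^{-T}$, and these weights sum to $1$.

In Lemma 1, each round of $F$ then costs at most $1+2\ln T$, while $f$ loses at least $(M-1)^2\ge1+2\ln T$ on it. At the price of adding $2$ to the regret, we may therefore assume that all inputs satisfy $|f(z_t)|\le M$. There are at most $T$ of them.

**Local coordinates.** Let $I_1,\dots,I_n$ be the connected components of $\{z\in\mathbb R:|f(z)|\le2M\}$ that contain inputs, in order of first visit. Each has two distinct endpoints at which $f^2=4M^2$, so $n\le k$. Let $a_i$ be the first input in $I_i$. Let $\rho_i=2^{e_i}$ be the power of two with $|I_i|\le\rho_i<2|I_i|$, and set

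$$
q_i(s)=f(a_i+\rho_is).
$$

Markov's inequality states that $\max_I|f'|\le2k^2\max_I|f|/|I|$ on every compact interval $I$ (Borwein and Erdélyi, 1995, Chapter 5). It gives

$$
|f'|\le\frac{8Mk^2}{\rho_i}\ \text{ on }I_i,\qquad \operatorname{dist}(z,\partial I_i)\ge\frac{\rho_i}{8k^2}\ \text{ whenever }z\in I_i\text{ and }|f(z)|\le M. \tag{2}
$$

Round the endpoints of $(I_i-a_i)/\rho_i$ inward to multiples of $1/(8k^2)$, and call the resulting interval $W_i\subset[-1,1]$. Then $a_i+\rho_iW_i$ is contained in $I_i$ and contains all the inputs of $I_i$.

For $i<j$, let $e_{ij}=\lfloor\log_2|a_i-a_j|\rfloor$. Let $\mathbf e$ be the vector of all the $e_i$ and $e_{ij}$. These integers are unbounded, so a short script cannot list them. It can, however, help the expert to read them off the inputs.

**Lemma 8.** *Give the expert $n$, the intervals $W_i$, and a linear system satisfied by $\mathbf e$ whose real solution space has dimension at most $r$. With at most $\min(r,2k)$ further messages, it can compute at each round a pair $(i,s)$ such that $s\in W_i$ and*

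$$
|q_i(s)-f(z_t)|\le8Mk^2T^{-5}.
$$

*Each message consists of a round and one of $Ck\ln T$ possible contents.*

**Proof.** Call a coordinate of $\mathbf e$ *known* if it is determined by the system together with the coordinates learned so far. Suppose that the expert has identified $a_1,\dots,a_{j-1}$, and let $z$ be the current input. The script contains a message in two cases.

- The input is the first one in $I_j$, and some $e_{ij}$ with $i<j$ is unknown. The message announces $a_j$, and the expert computes all these $e_{ij}$.
- The input lies in $I_i$ with $i<j$, the exponent $e_i$ is unknown, and $|z-a_i|>\rho_iT^{-5}$. The message gives $i$ and the integer $e_i-\lfloor\log_2|z-a_i|\rfloor$, which lies in $[0,5\log_2T+1]$. The expert deduces $e_i$.

In both cases the expert can output the exact local coordinate of $z$. Each message lowers the dimension of the solution space, and there are at most two messages per component.

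When there is no message, the expert uses the first applicable rule below.

1. If $z\in a_i+\rho_iW_i$ for some $i<j$ with $e_i$ known, output $(i,(z-a_i)/\rho_i)$.
2. If $j\le n$ and, for all $i<j$, the coordinate $e_{ij}$ is known and equals $\lfloor\log_2|z-a_i|\rfloor$, set $a_j=z$ and output $(j,0)$.
3. Output $(i,0)$, where $a_i$ is the nearest to $z$ among $a_1,\dots,a_{j-1}$.

Rule 1 applies exactly when $z$ lies in a previously visited component whose exponent is known. If $z$ is the first input in $I_j$, then rule 2 applies, because there was no message.

In the remaining case, $|z-a_i|\le\rho_iT^{-5}$ for the component $I_i$ that contains $z$. By (2), every other $a_l$ is at distance at least $\rho_i/(8k^2)>2\rho_iT^{-5}$ from both $z$ and $a_i$. So rule 2 does not apply, and rule 3 selects the correct $i$. The error bound follows from (2). ∎

It remains to put the polynomials $q_i$ into the script. Describing their $n(k+1)$ coefficients separately would cost too much.

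**Proof of Theorem 7(a).** Use Lemma 8 with the empty system. Add to the script a table of the values $q_i(s)$ for $s\in T^{-5}\mathbb Z\cap[-1,1]$, clipped and then rounded down to multiples of $1/T$. The expert rounds its coordinate $s$ toward $0$ and reads the table. By (2), its prediction is within $16Mk^2T^{-5}+1/T\le2/T$ of the clipped value of $f(z_t)$. Its loss is at most $L(f)+8$.

The table is determined by the signs of the quantities $f(a_i+\rho_is)-v$, where $s$ and $v$ range over the two grids. These are at most $T^C$ polynomials, of degree at most $k+1$, in at most $3k+1$ real variables: the coefficients of $f$, the $a_i$ and the $\rho_i$.

By Warren's theorem, $N\ge p$ polynomials of degree at most $D$ in $p$ variables have at most $(8eDN/p)^p$ sign patterns, zero signs included (Warren, 1968; Goldberg and Jerrum, 1995). So at most $T^{Ck}$ tables can occur. A bound of the same form holds for the intervals $W_i$ and for the messages. Lemma 1 concludes. ∎

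For the optimal constant we need a finer count, which is proved in Appendix A. In the next lemma and in the proof that follows it, $O(\cdot)$ hides constants that depend only on $k$.

**Lemma 9.** *There are integers $r,p\ge0$, depending on $f$ and on the inputs, such that $2r+p\le\kappa_k$ and the following hold.*

*(i) The vector $\mathbf e$ satisfies a linear system whose solution space has dimension at most $r$, taken from a list of $(\ln T)^{O(1)}$ systems.*

*(ii) Every tuple obtained by rounding the coefficients of $q_1,\dots,q_n$ up or down to multiples of $T^{-1/2}$ belongs to a list of $T^{p/2}(\ln T)^{O(1)}$ tuples.*

*The lists depend only on $k$, $T$, $n$ and $p$.*

**Proof of the upper bound in Theorem 7(b).** Use Lemma 8 with the system in (i). Predicting $q_i(s)$ would give a loss of at most $L(f)+O(1)$.

Round each coefficient at random to an adjacent multiple of $T^{-1/2}$, independently and without bias. Since $|s|\le1$, this adds at most $(k+1)/T$ to the expected loss of each round. Hence some rounding has loss at most $L(f)+O(1)$, and we include it in the script.

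Summing over the finitely many triples $(n,r,p)$, the number of scripts needed is at most

$$
\sum_{n,r,p}T^{\,r+p/2}(\ln T)^{O(1)}\le T^{\kappa_k/2}(\ln T)^{O(1)} .
$$

Lemma 1 gives $\mathcal R^\star_T(V_k)\le\kappa_k\ln T+O(\ln\ln T)$. ∎

### 4.2 Lower bound on the regret

Fix $\gamma\in(0,1/10)$ and let $T_0=\lfloor T/(3k)\rfloor$. The environment plays a sequence of moves, each of which assigns *targets* to the inputs that it uses. The *gain* of a move is the loss of the forecaster minus the loss of the targets, over the rounds of that move. The next lemma is proved in Appendix B.

**Lemma 10.** *There are an integer $N$ and a number $\Lambda=(1-11\gamma^2-o(1))\ln T$, depending only on $T$, $k$ and $\gamma$, such that the following moves are available against any forecaster and after any history.*

*(i) A **probe** at $z$ presents this input $T_0$ times. It assigns a target of absolute value at most $\gamma^2$, and gains at least $\Lambda$.*

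*(ii) A **search** along $z^{(1)},\dots,z^{(N)}$ has a baseline $b$ with $|b|\le\gamma+2\gamma^2$, and lasts at most $2T_0$ rounds. It stops at some index $j$ and presents only $z^{(1)},\dots,z^{(j)}$. It assigns the target $b$ to $z^{(1)},\dots,z^{(j-1)}$, and a target $v$ with $|v-b-\gamma|\le\gamma^2$ to $z^{(j)}$. It gains at least $3\Lambda$.*

The environment controls neither the stopping index nor the exact targets. We must place the inputs so that, whatever these turn out to be, one polynomial of degree at most $k$ fits all the targets. The idea is to keep a multiple root in reserve, and to split one simple root from it after each search.

Let $P=2N+k$ and $P'=kP+N$. We choose a large number $K$ last. In this subsection, $O(\cdot)$ refers to $K\to\infty$ and is uniform over the outcomes of the moves.

**Opening moves.** Probe at $0$, and let $b_0$ be the target. Then search with baseline $b_0$ along the points $K^{P'j}$, $1\le j\le N$. Let $h$ be the point at which the search stops, and $v_0$ its target. If $k=1$, we make no further move. The polynomial $b_0+(v_0-b_0)z/h$ then fits all targets to within $O(1/K)$, and the total gain is at least $4\Lambda$.

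If $k\ge2$, search again with baseline $b_0$, along the points $hK^{j-P'}$, $1\le j\le N$. Let $\rho$ be the stopping point and $v_1$ its target. Then $\rho\le hK^{-kP}$, and all inputs other than $\rho$ and $h$ lie in $[0,\rho/K]$.

**The invariant.** We say that we are at *stage $n$* if we have an input $h$ with target $b$, a number $\Delta>0$, and a polynomial $g$ of degree $k-n$, such that:

- (I1) the roots of $g$ and all inputs other than $h$ are at distance at least $\Delta$ from $h$;
- (I2) $|g(h)|\,\Delta^n\ge K^{nP}$;
- (I3) $g(z)(z-h)^n$ fits the targets of all inputs other than $h$ to within $O(1/K)$.

After the opening moves we are at stage $k-1$, with $b=v_0$, $\Delta=h/2$ and

$$
g(z)(z-h)^{k-1}=\bigl(b_0+(v_1-b_0)z/\rho\bigr)(1-z/h)^{k-1}.
$$

Indeed, (I3) can be read off this formula. The root of $g$ is $O(\rho)$, which gives (I1). Finally, $|g(h)|\Delta^{k-1}$ is of order $h/\rho\ge K^{kP}$, which gives (I2).

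**From stage $n\ge2$ to stage $n-1$.** Write $g(h)=\sigma\Gamma$ with $\sigma\in\{-1,1\}$ and $\Gamma>0$. Search with baseline $b$ along the points

$$
h+\sigma\,\frac{K^{j+n-1}}{\Gamma\Delta^{n-1}},\qquad1\le j\le N.
$$

Let $j$ be the stopping index, $h+\sigma\rho$ the corresponding point, and $v$ its target. Define $\alpha$ and $\beta>0$ by

$$
\alpha=\frac{\sigma\rho b}{v-b},\qquad \Gamma\beta^{n-1}\rho=v-b .
$$

Then $\beta=(\Delta/K)\bigl((v-b)K^{-j}\bigr)^{1/(n-1)}\le\Delta/K$. Since $n/(n-1)\le2$ and $n\le k-1$, (I2) gives

$$
\Gamma\beta^n\ge(v-b)^2K^{nP-n-2N}\ge(v-b)^2K^{(n-1)P+1}. \tag{3}
$$

In particular $\rho/\beta=(v-b)/(\Gamma\beta^n)=O(1/K)$. Also $\alpha=O(\rho)$. Set

$$
\tilde h=h-\beta,\qquad\tilde\Delta=\beta/2,\qquad\tilde g(z)=g(z)(z-h+\alpha),
$$

and probe at $\tilde h$. We check that these define stage $n-1$ when $K$ is large.

For (I1), the point $h$, the inputs of the last search and the new root all lie within $O(\rho)$ of $h$. The older inputs and roots are at distance at least $\Delta$ from $h$. All of them are therefore at distance at least $\beta/2$ from $\tilde h$.

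For (I2), note that $g(z)=g(h)(1+O(1/K))$ whenever $|z-h|\le\beta$, by the old (I1). Hence $|\tilde g(\tilde h)|\tilde\Delta^{n-1}=2^{1-n}\Gamma\beta^n(1+O(1/K))$, and (3) applies.

For (I3), the value at each older input is multiplied by

$$
\Bigl(1+\frac{\alpha}{z-h}\Bigr)\Bigl(1+\frac\beta{z-h}\Bigr)^{n-1}=1+O(1/K).
$$

At a point $z=h+\sigma\rho s$ with $0\le s\le1$, we have

$$
\tilde g(z)(z-\tilde h)^{n-1}=\bigl(b+(v-b)s\bigr)\bigl(1+O(1/K)\bigr).
$$

This fits the target $v$ at $s=1$. It also fits the target $b$ at $h$ and at the other inputs of the search, for which $s\le1/K$.

**Conclusion.** At stage $1$, let $f(z)=g(z)\bigl(z-h+b/g(h)\bigr)$. This polynomial has degree $k$ and satisfies $f(h)=b$. By (I1)–(I3), it fits all other targets to within $O(1/K)$.

We have made $k$ searches and $k-1$ probes, so the total gain is at least $(4k-1)\Lambda$. Here and for $k=1$, the moves use at most $T$ rounds. We fill the remaining rounds with the input $0$ and the observation $b_0$, which adds a nonnegative gain.

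All inputs lie in $[0,2K^{P'N}]$, so an affine change of variable fixed in advance brings them into $Z$. The regret is at least $\kappa_k\Lambda-O(T/K)$. Letting $K\to\infty$, then $T\to\infty$, then $\gamma\to0$ completes the proof of Theorem 7. ∎

### 4.3 Open questions

For exponential sums, Theorem 3 gives the order $d^2\ln T$ uniformly over the exponents. We do not know whether the order $d\ln T$ holds for them, or more generally for all Chebyshev systems that contain the constants. We also do not know whether the bound of Theorem 7(a) can be achieved in time polynomial in both $k$ and $T$.

### 4.4 Two technical remarks

**Remark 11 (Unknown $T$ and $B$).** The scripts designed for one horizon also work on shorter sequences. Aggregating the horizons $2^j$ with weights $1/(j(j+1))$ therefore removes the knowledge of $T$, at a cost of order $B^2\ln\ln T$.

If $B$ is unknown, use the smallest power of two that bounds the past observations, and restart whenever it changes. Predict $0$ as long as all past observations are zero. A round that triggers a restart costs at most $4y_t^2$, and the bounds of the successive periods form a geometric series. Theorems 3 and 7(a) thus hold, with larger universal constants, for forecasters that know neither $T$ nor $B$.

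**Remark 12 (Self-normalized martingales).** Regret bounds yield martingale inequalities (Rakhlin and Sridharan, 2017; Chen et al., 2026). Let $z_t$ be predictable, let $x_t=(1,z_t,\dots,z_t^k)$, and let $y_t\in[-1,1]$ be martingale differences. Put $S_T=\sum_ty_tx_t$ and $G_T=\sum_tx_tx_t^\top$.

Then $S_T^\top G_T^\dagger S_T$ equals the regret plus $\sum_t(2y_t\hat y_t-\hat y_t^2)$. The forecaster of Theorem 7(a) is measurable, and $\exp\sum_{s\le t}(y_s\hat y_s-\hat y_s^2/2)$ is a supermartingale by Hoeffding's lemma. Hence, with probability at least $1-\delta$,

$$
S_T^\top G_T^\dagger S_T\le Ck\ln T+2\ln(1/\delta).
$$

This gives confidence ellipsoids for adaptively designed polynomial regression, with no regularization and no condition number.

## Appendix A. Proof of Lemma 9

In this appendix, $O(\cdot)$ and $\asymp$ hide constants that depend only on $k$. Write $f(z)=c\prod_\zeta(z-\zeta)$, and let $\delta=T^{-1/2}$.

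**Roots and scales.** Each $a_i$ has a root $\zeta_i$ with $|a_i-\zeta_i|\le2k\rho_i$. This is clear if $f(a_i)=0$. Otherwise, let $\zeta_i$ be the root nearest to $a_i$. As $|f|$ at least doubles between $a_i$ and an endpoint of $I_i$, we have $2\le(1+\rho_i/|a_i-\zeta_i|)^k$, which gives the claim.

The maximum of $|q_i|$ on $(I_i-a_i)/\rho_i$ is $2M$. This is a subinterval of $[-1,1]$ of length at least $1/2$, so the largest coefficient of $q_i$ is of order $M$. The Mahler measure of $q_i$ is $|c|\prod_\zeta\max(\rho_i,|a_i-\zeta|)$, and it has the same order as the largest coefficient (Mahler, 1960). Thus

$$
|c|\prod_\zeta\max\bigl(\rho_i,|\zeta_i-\zeta|\bigr)\asymp M. \tag{4}
$$

The same holds with $\zeta_i$ replaced by any point within $2k\rho_i$ of $a_i$. Moreover, (2) and the triangle inequality give, for $i\ne j$,

$$
|a_i-a_j|\asymp\max\bigl(\rho_i,\rho_j,|\zeta_i-\zeta_j|\bigr). \tag{5}
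$$

**One can always take $r=k$.** Consider a minimum spanning tree on the $k$ roots. Let $w_1,\dots,w_{k-1}$ be the binary logarithms of its edge lengths, and let $w_0=\log_2(|c|/M)$. The distance between two distinct roots is at least the longest edge on the path that joins them, and at most $k$ times this edge. Its logarithm is therefore $w_l+O(1)$ for some $l\ge1$.

Take logarithms in (4). The coefficient of $e_i$ is an integer between $1$ and $k$, because the factor with $\zeta=\zeta_i$ equals $\rho_i$. Together with (5), this gives

$$
k!\,\mathbf e=A\,(w_0,\dots,w_{k-1})^\top+O(1),
$$

where $A$ is an integer matrix with $k$ columns and entries $O(1)$. There are finitely many such matrices. The left kernel of $A$ is therefore spanned by integer vectors $\lambda$ with entries $O(1)$, and each of these satisfies $\lambda\cdot\mathbf e=O(1)$.

Let $C_k$ be a large enough constant. Our system consists of all true equations $\lambda\cdot\mathbf e=\mu$ in which $\lambda$ and $\mu$ are integral, $\|\lambda\|_\infty\le C_k$ and $|\mu|\le C_k\ln T$. There are $(\ln T)^{O(1)}$ possible systems. The solution space has dimension at most $\operatorname{rank}A\le k$.

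**One can always take $p=k+n$.** Sort the roots with nonnegative imaginary part by their real parts. Call *basic numbers* the gaps between consecutive real parts, the positive imaginary parts, and $c/M$. If there are $\nu$ conjugate pairs, there are $(k-\nu-1)+\nu+1=k$ basic numbers.

Let $\xi_i=\operatorname{Re}\zeta_i$ and $o_i=(a_i-\xi_i)/\rho_i$, so that $|o_i|\le2k$. Choose powers of two $D_{i\zeta}\asymp\max(\rho_i,|\xi_i-\zeta|)$. Then

$$
\frac{q_i(s)}M=\Bigl(\frac cM\prod_\zeta D_{i\zeta}\Bigr)\prod_\zeta\Bigl(\frac{\rho_i}{D_{i\zeta}}(s+o_i)+\frac{\xi_i-\zeta}{D_{i\zeta}}\Bigr).
$$

The first factor is $O(1)$ by (4). Up to sign, the real part of $\xi_i-\zeta$ is a sum of gaps, and its imaginary part is zero or a basic number. Each of these terms is at most $|\xi_i-\zeta|$.

The coefficients of all the $q_i/M$ are thus given by one of finitely many polynomial formulas in $O(1)$ bounded real quantities. Each quantity is an offset $o_i$, a power of two, or a basic number times a power of two.

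Specify the $n$ offsets and the signed binary mantissas of the $k$ basic numbers to within $\delta$. This leaves $O(\delta^{-k-n})$ choices. Each quantity other than an offset is either smaller than $\delta$ in absolute value, in which case we replace it by $0$, or has one of $O(\ln T)$ possible exponents.

Hence $(q_1,\dots,q_n)$ lies, coefficientwise, within $O(M\delta)$ of a fixed set of size $\delta^{-k-n}(\ln T)^{O(1)}$. A ball of radius $O(M\delta)$ contains $(\ln T)^{O(1)}$ points of the $\delta$-grid. This proves (ii) with $p=k+n$.

So far $2r+p=3k+n$. This proves the lemma if $k=1$ or if $n\le k-1$.

**The case $n=k\ge2$.** Between any two neighboring components $I_i$ lies a critical point of $f$, and this accounts for all $k-1$ critical points. So $f$ is strictly monotone on each $I_i$ and has exactly one root there, which we take as $\zeta_i$. By (2), $|\zeta_i-\zeta_j|\ge\rho_i/(8k^2)$ for $j\ne i$.

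Suppose first that $|\zeta_i-\zeta_j|\le T\rho_i$ for some $i\ne j$. Then $e_i=w_l+O(\ln T)$ for some $l\ge1$. By (4), $w_0$ is a bounded integer combination of $w_1,\dots,w_{k-1}$, up to $O(\ln T)$. We can thus replace $A$ by a matrix with $k-1$ columns, at the price of an error $O(\ln T)$, which our system allows. So we can take $r=k-1$ and $p=2k$, and then $2r+p=4k-2$.

Suppose next that $|\zeta_i-\zeta_j|>T\rho_i$ for all $i\ne j$. Let $\tau_i=f'(\zeta_i)\rho_i/M$, so that $|\tau_i|\asymp1$ by (4). Coefficientwise,

$$
\frac{q_i(s)}M=\tau_i(s+o_i)\prod_{j\ne i}\Bigl(1+\frac{\rho_i(s+o_i)}{\zeta_i-\zeta_j}\Bigr)=\tau_i(s+o_i)+O(1/T).
$$

Since $k\ge2$, the residues of $1/f$ sum to zero, that is, $\sum_i1/f'(\zeta_i)=0$. If $\rho_l$ is the largest of the $\rho_i$, this reads

$$
\frac1{\tau_l}=-\sum_{i\ne l}\frac{\rho_i}{\rho_l}\cdot\frac1{\tau_i}.
$$

Each ratio $\rho_i/\rho_l$ is a power of two not exceeding $1$, so there are $O(\ln T)$ choices for it at precision $\delta$. Given these choices, the other $\tau_i$ determine $\tau_l$ to within $O(\delta)$. It therefore suffices to specify $k$ offsets and $k-1$ slopes to within $\delta$. So we can take $r=k$ and $p=2k-1$, and then $2r+p=4k-1$. ∎

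## Appendix B. Proof of Lemma 10

In each step below we draw the observations at random and bound an expected gain. We then keep a realization whose gain is at least this expectation.

**Estimation.** We follow the use of the van Trees inequality by Gaillard et al. (2019). For a smooth model, consider a prior whose $C^1$ density vanishes at the ends of its support and has Fisher information $\mathcal I_0$. The inequality states that, after $t$ independent observations each with Fisher information at most $\mathcal I$, every estimator has Bayes quadratic risk at least $1/(\mathcal I_0+t\mathcal I)$ (Gill and Levit, 1995).

Let $\mu$ satisfy $|\mu|+\gamma^2\le3\gamma$. Draw $v$ from the squared-cosine density on $[\mu-\gamma^2,\mu+\gamma^2]$, for which $\mathcal I_0=\pi^2/\gamma^4$. Present one input $T_0$ times, with independent observations in $\{-1,1\}$ of mean $v$. We may take $\mathcal I=1/(1-9\gamma^2)$. The expected gain for the target $v$ is

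$$
\sum_{t=1}^{T_0}\mathbb E(\hat y_t-v)^2\ge\sum_{t=0}^{T_0-1}\frac1{\mathcal I_0+t\mathcal I}=\bigl(1-9\gamma^2-o(1)\bigr)\ln T .
$$

Taking $\mu=0$ proves (i).

**Detection.** We wait for a large deviation among many independent blocks, as in the lower half of the law of the iterated logarithm. Let

$$
\ell=\bigl\lfloor2(1-10\gamma^2)\gamma^{-2}\ln T\bigr\rfloor,\qquad N=\lfloor T_0/\ell\rfloor .
$$

Present $z^{(1)},z^{(2)},\dots$ in blocks of $\ell$ rounds, with independent observations in $\{-1,1\}$ of mean $b$. Call a block successful if its empirical mean is at least $b+\gamma$. Stop after the first successful block, or after block $N$ if there is none.

Let $b'\in[b+\gamma,\,b+\gamma+2/\ell]$ be an attainable empirical mean. For large $T$, both $b$ and $b'$ lie in $[-3\gamma,3\gamma]$. The Kullback–Leibler divergence of the law with mean $b'$ from the law with mean $b$ is then at most $(b'-b)^2/(2(1-9\gamma^2))$. By the method of types (Cover and Thomas, 2006, Theorem 11.1.4), each block succeeds with probability at least

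$$
(\ell+1)^{-2}\exp\Bigl(-\frac{\ell(b'-b)^2}{2(1-9\gamma^2)}\Bigr)=T^{-\frac{1-10\gamma^2}{1-9\gamma^2}-o(1)} .
$$

As $N=T^{1-o(1)}$, some block succeeds with probability $1-o(1)$.

Let $X$ be the loss of the forecaster minus the loss of the constant $b$, over all the blocks played. Optional stopping gives $\mathbb EX\ge0$. Let $\bar y$ be the empirical mean of the last block. Replacing the target $b$ by $v$ on that block adds $\ell(v-b)(2\bar y-b-v)$ to the gain. Let $Y$ be the minimum of this quantity over $|v-b-\gamma|\le\gamma^2$.

We always have $Y\ge-4\ell$, and $Y\ge\ell(\gamma^2-\gamma^4)$ if the last block is successful. Hence

$$
\mathbb E[X+Y]\ge2\bigl(1-11\gamma^2-o(1)\bigr)\ln T .
$$

Keep a realization that achieves this bound. Then run the estimation step at the last input, with $\mu=b+\gamma$, and use the resulting $v$ as the target of that input. The two gains add up, which proves (ii). ∎

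## References

- K. Azoury and M. Warmuth. Relative loss bounds for on-line density estimation with the exponential family of distributions. *Machine Learning*, 43, 2001.
- P. Bartlett, W. Koolen, A. Malek, E. Takimoto and M. Warmuth. Minimax fixed-design linear regression. *COLT*, 2015.
- S. Ben-David, D. Pál and S. Shalev-Shwartz. Agnostic online learning. *COLT*, 2009.
- P. Borwein and T. Erdélyi. *Polynomials and Polynomial Inequalities*. Springer, 1995.
- N. Cesa-Bianchi and G. Lugosi. *Prediction, Learning, and Games*. Cambridge University Press, 2006.
- F. Chen, J. Qian, A. Rakhlin and N. Zhivotovskiy. Self-normalized martingales and uniform regret bounds for linear regression. arXiv:2605.01628, 2026.
- T. Cover and J. Thomas. *Elements of Information Theory*, second edition. Wiley, 2006.
- L. van den Dries. *Tame Topology and O-minimal Structures*. Cambridge University Press, 1998.
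- P. Gaillard, S. Gerchinovitz, M. Huard and G. Stoltz. Uniform regret bounds over $\mathbb R^d$ for the sequential linear regression problem with the square loss. *ALT*, 2019. arXiv:1805.11386.
- R. Gill and B. Levit. Applications of the van Trees inequality: a Bayesian Cramér–Rao bound. *Bernoulli*, 1, 1995.
- P. Goldberg and M. Jerrum. Bounding the Vapnik–Chervonenkis dimension of concept classes parameterized by real numbers. *Machine Learning*, 18, 1995.
- W. Hodges. Encoding orders and trees in binary relations. *Mathematika*, 28, 1981.
- N. Littlestone. Learning quickly when irrelevant attributes abound: a new linear-threshold algorithm. *Machine Learning*, 2, 1988.
- K. Mahler. An application of Jensen's formula to polynomials. *Mathematika*, 7, 1960.
- A. Malek and P. Bartlett. Horizon-independent minimax linear regression. *NeurIPS*, 2018.
- J. Qian, A. Rakhlin and N. Zhivotovskiy. Refined risk bounds for unbounded losses via transductive priors. arXiv:2410.21621, 2024.
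- A. Rakhlin and K. Sridharan. On equivalence of martingale tail bounds and deterministic regret inequalities. *COLT*, 2017.
- A. Rakhlin, K. Sridharan and A. Tewari. Online learning via sequential complexities. *Journal of Machine Learning Research*, 16, 2015.
- D. Russo and B. Van Roy. Eluder dimension and the sample complexity of optimistic exploration. *NeurIPS*, 2013.
- V. Vovk. Competitive on-line statistics. *International Statistical Review*, 69, 2001.
- H. Warren. Lower bounds for approximation by nonlinear manifolds. *Transactions of the American Mathematical Society*, 133, 1968.
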